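# Data-Driven Min-Max MPC against All Causal Controllers: An Approximation Scheme for Well-Conditioned Ellipsoidal Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Min-max model predictive control (MPC) from noisy data is usually made tractable by allowing only linear feedback and quadratic cost bounds. Without these restrictions it is a dual control problem, since the controller can learn the unknown system while it runs. In this paper, we show that the unrestricted problem can be approximated in time polynomial in all dimensions. We assume that the model set is one matrix ellipsoid, that the constraints are ellipsoidal, and that a condition number $\kappa$ bounds the scaling of the problem and the inverse inradius of the safe set. Our controller satisfies the constraints and is exponentially stabilizing. Its worst-case cost is at most that of any safe causal controller that must handle a $(1+\delta)$ times larger initial state and an additional relative disturbance $\delta$. For $n$ states and $m$ inputs, it takes $K(n+m)^2$ real operations per step after polynomial preprocessing. The constant $K$ depends only on $\kappa$ and $\delta$, but is too large for practical use. If the ellipsoid is replaced by the exact set defined by per-sample noise bounds, approximating the optimal cost in the same sense is NP-hard.

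## I. Introduction

Min-max model predictive control (MPC) seeks the controller with the smallest worst-case cost among those that keep an uncertain system within its constraints. The optimization has to range over feedback policies, because later inputs can react to earlier measurements. If the uncertainty is a fixed unknown system, these measurements also carry information about it. The problem then becomes one of dual control [2], [3].

Exact methods for min-max feedback control enumerate disturbance scenarios [4] or use dynamic programming [5]. They work with polytopes, and approximating an ellipsoid by a polytope takes exponentially many vertices. Tractable methods restrict the policy, for instance to linear state feedback [6] or affine disturbance feedback [7]. Lower bounds such as [8] can estimate the resulting loss but do not remove it. For switching among finitely many linear-quadratic problems, there are methods that avoid exponential dependence on the dimension [9], [10]. For minimax adaptive control, performance bounds are available when the model set is finite [11].

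In data-driven control, the model set consists of the systems that explain a noisy experiment. An energy bound on the noise gives a matrix ellipsoid [12], and per-sample bounds give an intersection of such sets [13], [14]. Xie, Berberich and Allgöwer [1] pose the constrained infinite-horizon min-max problem in this setting. They obtain a linear gain and a quadratic cost bound from a semidefinite program (SDP), and they ask how more general feedback laws and cost bounds could reduce the conservatism [1, Remark 2]. Later work treats online noise and adaptation [15], time-varying systems [16], integral quadratic constraints [17] and nonlinear systems [18]. These schemes still minimize an upper bound over a restricted class. To our knowledge, no published method approaches the optimum over all causal controllers, to a prescribed accuracy, in time polynomial in the dimension.

In this paper, we give such a method for an ellipsoidal model set, ellipsoidal constraints and bounded conditioning. The numbers of states and inputs are arbitrary. The competing controllers may be nonlinear and may probe and learn, but they must have a small robustness margin $\delta$. The main step is a theorem on games with a fixed number of moves whose payoff depends on a fixed number of bounded quadratic forms. In such a game, both players can be restricted to finite lists of affine maps, and the length of these lists does not depend on the dimension. We also show that the cost approximation becomes NP-hard for the exact per-sample set.

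The closest algorithmic results concern a single optimization problem with a fixed number of quadratic constraints [19], [20]. Feedback control requires alternating minimization and maximization, which those results do not cover. Our proof adapts the convexity argument for the joint essential numerical range [21], a regularity argument in the spirit of [22], and the back-and-forth method from logic. The model theory of Hilbert spaces with operators [23] contains related qualitative results.

Section II introduces the data and the control problem. Section III reduces the problem to a finite game and proves the closed-loop guarantees. Section IV contains an example and the hardness result, and Section V concludes.

## II. Preliminaries

We write $|\cdot|$ for the Euclidean norm, $|\cdot|_\infty$ for the maximum norm and $\|\cdot\|$ for the spectral norm. Further, $\|x\|_S^2=x^\top Sx$ and $a_+=\max\{a,0\}$.

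A *quadratic map of size at most $b$* has components $q_j(v)=(1,v)^\top H_j(1,v)$ with $H_j$ symmetric and $\|H_j\|\le b$. The size of an affine map $y\mapsto G(1,y)$ is $\|G\|$.

We count real arithmetic operations, comparisons and square roots, and charge $O(d^3)$ for a symmetric eigendecomposition of order $d$. A *constant* is a computable function of the parameters named in the statement at hand. It never depends on a dimension.

### A. System representation

The unknown system is
$$x_{t+1}=\Theta_s z_t+\omega_t,\qquad \Theta_s=[A_s\ \ B_s],\qquad z_t=(x_t,u_t),$$
with $x_t\in\mathbb R^n$ and $u_t\in\mathbb R^m$. We set $d=n+m$. An offline experiment provides samples $(z_i^o,x_{i+1}^o)$, $i=0,\dots,T-1$.

**Assumption 1.** The offline noise satisfies $|\omega_i^o|^2\le\epsilon$ for a known $\epsilon$, and the vectors $z_i^o$ span $\mathbb R^d$.

The systems that explain the data form the set
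$$\mathcal C=\{\Theta:\ |x_{i+1}^o-\Theta z_i^o|^2\le\epsilon\ \text{ for all } i\}.$$
Fix multipliers $\tau_i\ge0$ with $\Sigma=\sum_i\tau_iz_i^oz_i^{o\top}\succ0$. Then $\mathcal C$ is contained in
$$\mathcal E=\Big\{\Theta:\ \sum_i\tau_i(x_{i+1}^o-\Theta z_i^o)(x_{i+1}^o-\Theta z_i^o)^\top\preceq\epsilon\sum_i\tau_i\, I\Big\}.$$
Equal multipliers give the variant proposed in [1, Remark 3]. In that case, $\mathcal E$ is the exact set of consistent systems under the energy bound of [12].

Completing the square gives
$$\mathcal E=\{\hat\Theta+D\Delta E:\ \|\Delta\|\le1\},\tag{1}$$
where $\hat\Theta$ is the weighted least-squares estimate. This representation is computed in $O(Td^2+d^3)$ operations.

### B. Problem setup

As in [1], the stage cost is $\|x\|_Q^2+\|u\|_R^2$ with $Q,R\succ0$, and the constraints are
$$c(z_t):=\max\{\|x_t\|_{S_x}^2,\ \|u_t\|_{S_u}^2\}\le1\quad\text{for all }t\ge0.\tag{2}$$
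We change coordinates so that $Q=I$ and $R=I$, which preserves the form (1). We also normalize $\|E\|=1$. If $\|\Theta\|\le b$ on $\mathcal E$, then taking sums and differences of the members with $\pm\Delta$ shows that $\|\hat\Theta\|\le b$ and $\|D\|\le b$.

A *controller* is any sequence of maps $u_t=\pi_t(x_0,\dots,x_t)$. For $\sigma\ge0$, a *$\sigma$-trajectory* is a trajectory that satisfies
$$|x_{t+1}-\Theta z_t|\le\sigma|z_t|\quad\text{for all }t\tag{3}$$
with one fixed $\Theta\in\mathcal E$. The case $\sigma=0$ is the noise-free online operation considered in [1]. A controller is *$\sigma$-safe at $x$* if all its closed-loop $\sigma$-trajectories from $x$ satisfy (2).

Condition (3) is homogeneous. Hence a controller can be *scaled* by any $a>0$, which multiplies its initial state and all its trajectories by $a$.

## III. Data-Driven Min-Max MPC over Causal Controllers

Section III-A states the min-max problem. Section III-B reduces finite-horizon problems to finite games. Section III-C builds the algorithm from this reduction, and Section III-D analyzes the closed loop.

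### A. Min-max MPC problem

Let $\mathcal X_\sigma$ be the set of states at which a $\sigma$-safe controller exists. Define
$$J_\sigma(x)=\inf_{\pi\ \sigma\text{-safe at }x}\ \ \sup_{\sigma\text{-trajectories}}\ \sum_{t=0}^\infty|z_t|^2,\tag{4}$$
with $J_\sigma=\infty$ outside $\mathcal X_\sigma$. No controller can guarantee a cost below $J_0(x)$ for all systems in $\mathcal E$, and none is safe outside $\mathcal X_0$.

We fix a disturbance level $\sigma\in[0,1]$ and an accuracy $\delta\in(0,1]$.

**Assumption 2.** For a known $\kappa\ge2$:

1. $\|\Theta\|\le\kappa$ for all $\Theta\in\mathcal E$;
2. $\kappa^{-2}I\preceq S_x\preceq\kappa^2I$ and $\kappa^{-2}I\preceq S_u\preceq\kappa^2I$;
3. every $x$ with $|x|\le1/\kappa$ belongs to $\mathcal X_{\sigma+\delta}$.

The third condition asks only that some controller can maintain the constraints from small initial states. That controller need not be known, and the SDP of [1] need not be feasible.

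### B. Reformulation as a finite game

We first show that, outside a subspace of bounded dimension, a single vector can imitate any covariance matrix on a given list of quadratic forms.

**Lemma 1.** Let $C_1=I,C_2,\dots,C_k\in\mathbb R^{d\times d}$ be symmetric with $\|C_j\|\le b$, and let $\alpha>0$. There is a constant $K=K(k,b,\alpha)$ such that $Kd^3$ operations suffice to compute subspaces $\mathcal S$ and $\mathcal U\subseteq\mathcal S^\perp$, of dimension at most $K$, with the following property. For every $Y\succeq0$ with range in $\mathcal S^\perp$ and all $a_1,\dots,a_k\in\mathbb R^d$, some $v\in\mathcal U$ satisfies $|v|^2=\operatorname{tr}Y$ and
$$a_j^\top v=0,\qquad|v^\top C_jv-\operatorname{tr}(C_jY)|\le\alpha\operatorname{tr}Y\qquad(j=1,\dots,k).$$

*Proof.* Write $C(\theta)=\sum_j\theta_jC_j$. Let $\mathcal N$ be a finite $\alpha/(4b\sqrt k)$-net of the unit sphere in $\mathbb R^k$, and let $p=k|\mathcal N|+1$. Denote by $\lambda_1(\theta)\ge\lambda_2(\theta)\ge\cdots$ the eigenvalues of the compression of $C(\theta)$ to the current space $\mathcal S^\perp$.

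Start with $\mathcal S=\{0\}$. As long as $\dim\mathcal S^\perp\ge p$ and some $\theta\in\mathcal N$ has $\lambda_1(\theta)-\lambda_p(\theta)>\alpha/2$, add the top $p-1$ eigenvectors for this $\theta$ to $\mathcal S$. Each such step lowers one of the numbers $\lambda_1(\theta)$ by more than $\alpha/2$ and raises none. These numbers lie in $[-b\sqrt k,b\sqrt k]$, so there are at most $4b\sqrt k|\mathcal N|/\alpha$ steps.

If the procedure ends with $\dim\mathcal S^\perp<p$, then $d$ is bounded by a constant, and we take $\mathcal S=\mathbb R^d$ and $\mathcal U=\{0\}$. Otherwise, let $\mathcal U_\theta$ be spanned by the top $p$ eigenvectors for $\theta$, and set $\mathcal U=\sum_{\theta\in\mathcal N}\mathcal U_\theta$.

By scaling, it suffices to treat $\operatorname{tr}Y=1$. Choose unit vectors $v_\theta\in\mathcal U_\theta$ one after another. We require each to be orthogonal to all $a_j$ and to all $C_jv_{\theta'}$ with $v_{\theta'}$ chosen earlier. This imposes at most $p-1$ linear conditions, so it is possible.

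Put $h(v)=(v^\top C_jv)_j$ and $h_Y=(\operatorname{tr}(C_jY))_j$. For $\theta\in\mathcal N$,
$$\theta^\top h_Y\le\lambda_1(\theta)\le\theta^\top h(v_\theta)+\alpha/2.$$
We also have $|h_Y-h(v_\theta)|\le2b\sqrt k$. Hence, for any unit vector $\vartheta$ and its nearest point $\theta\in\mathcal N$,
$$\vartheta^\top(h_Y-h(v_\theta))\le\alpha.$$
By separation, $h_Y$ is within distance $\alpha$ of a convex combination $\sum_\theta\nu_\theta h(v_\theta)$.

Take $v=\sum_\theta\sqrt{\nu_\theta}\,v_\theta$. All cross terms vanish, so $h(v)=\sum_\theta\nu_\theta h(v_\theta)$. Since $C_1=I$, this also gives $|v|=1$. ∎

The next lemma replaces an arbitrary response $w$ to a vector $y$ by one of finitely many affine functions of $y$. We call the list of these functions a *menu*.

**Lemma 2.** Let $q(y,w)$ be a quadratic map with $k$ components and size at most $b\ge1$, where $y$ and $w$ have dimension at most $d$. Let $\alpha\in(0,1]$. There is a constant $K=K(k,b,\alpha)$ such that $Kd^3$ operations suffice to compute a menu $\mathcal M$ of at most $K$ affine maps, each of size at most $K$, with
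$$\min_{\phi\in\mathcal M}|q(y,\phi(y))-q(y,w)|_\infty\le\alpha\qquad\text{whenever }|y|,|w|\le b.$$

*Proof.* After adding a component, we may assume $q_1(y,w)=|w|^2$. Let $C_j$ be the $(w,w)$-block of $H_j$, and apply Lemma 1 with accuracy $\alpha/(3b^2+3)$. Let $P$ be the orthogonal projector onto $\mathcal S^\perp$, and define
$$\bar C_j=PC_jP,\qquad B_j=P\,[0\ \ 0\ \ I]\,H_j.$$
As before, $\bar C(\theta)$ and $B(\theta)$ denote linear combinations with coefficients $\theta_j$.

Fix $y$ and $w$. Put $w_{\mathcal S}=w-Pw$ and $\hat y=(1,y,w_{\mathcal S})$. For $\xi\in\mathcal S^\perp$,
$$q_j(y,w_{\mathcal S}+\xi)=q_j(y,w_{\mathcal S})+2\xi^\top B_j\hat y+\xi^\top\bar C_j\xi.\tag{5}$$
With $\mu=\alpha^2/(18b^2)$, minimize
$$\tfrac12|\theta|^2+\mu|\xi|^2,\qquad \theta_j:=q_j(y,w_{\mathcal S}+\xi)+\operatorname{tr}(C_jY)-q_j(y,w),\tag{6}$$
over $\xi\in\mathcal S^\perp$ and $Y\succeq0$ with range in $\mathcal S^\perp$. This problem is used only in the analysis.

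Since $\theta_1=|\xi|^2+\operatorname{tr}Y-|Pw|^2$, the sublevel sets of (6) are compact and a minimizer exists. The point $(\xi,Y)=(Pw,0)$ has objective value at most $\mu b^2$. Therefore the minimizer satisfies
$$|\theta|\le\alpha/3,\qquad\operatorname{tr}Y\le b^2+1.$$
Adding $tvv^\top$ to $Y$, with $t>0$ and $v\in\mathcal S^\perp$, cannot lower the objective. Differentiating at $t=0$ gives $\bar C(\theta)\succeq0$. Stationarity in $\xi$ then gives
$$\xi=-(\bar C(\theta)+\mu I)^{-1}B(\theta)\hat y.$$

Apply the property in Lemma 1 to $Y$ and $a_j=B_j\hat y+\bar C_j\xi$. For the resulting $v\in\mathcal U$, equation (5) yields
$$q_j(y,w_{\mathcal S}+\xi+v)=q_j(y,w_{\mathcal S}+\xi)+v^\top C_jv.$$
This is within $2\alpha/3$ of $q_j(y,w)$. Moreover, $w_{\mathcal S}+\xi+v$ is the value at $y$ of the affine map
$$\phi(y)=w_{\mathcal S}+v-(\bar C(\theta)+\mu I)^{-1}B(\theta)\,(1,y,w_{\mathcal S}).\tag{7}$$

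It remains to discretize the parameter $(\theta,w_{\mathcal S},v)$. It lies in a ball of constant radius in $\mathbb R^k\times\mathcal S\times\mathcal U$, a space of bounded dimension that does not depend on $y$ or $w$. On the convex part of this ball where $\bar C(\theta)\succeq-\frac\mu2I$, the inverse in (7) has norm at most $2/\mu$. There, the map (7) is bounded and Lipschitz in the parameter, with constant bounds.

Take a net of the ball, and let $\mathcal M$ consist of the maps (7) at the net points with $\bar C(\theta)\succeq-\frac\mu2I$. For a sufficiently small constant mesh, the net point nearest to our parameter is retained, and using it changes $q(y,\phi(y))$ by at most $\alpha/3$. ∎

We now consider a game with a given vector $v_0$ and moves $v_1,\dots,v_M$, all of dimension at most $d$. They are restricted to $|v_i|\le b_i$, where $b_i\in[1,b]$. Each move belongs to a minimizer or to a maximizer. The payoff is
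$$V_M=f(q(v_0,\dots,v_M)),$$
where $q$ is a quadratic map with $k$ components and size at most $b$. On the range of $q$, we assume
$$|f(a)-f(a')|\le L|a-a'|_\infty^{1/2}.\tag{8}$$
The value $V_{i-1}(v_0,\dots,v_{i-1})$ is the minimum or maximum of $V_i$ over $v_i$.

Given menus $\mathcal M_1,\dots,\mathcal M_M$, the *finite game* allows only the moves
$$v_i=\operatorname{sat}_i\phi(v_0,\dots,v_{i-1}),\qquad\phi\in\mathcal M_i,$$
where $\operatorname{sat}_i$ is the radial projection onto the ball of radius $b_i$. Its value functions $\hat V_i$ are defined at every history of the original game. The following theorem shows that the two games are almost equivalent.

**Theorem 1.** For every $\alpha>0$ there is a constant $K=K(M,k,b,L,\alpha)$ such that $Kd^3$ operations suffice to compute menus of at most $K$ maps each with
$$|\hat V_i-V_i|\le\alpha$$
for every $i$ and every history. The same menus work for all $f$ satisfying (8).

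*Proof.* Let $\beta=\alpha/M$. By backward induction, we construct quadratic maps $q^i$ and tolerances $\eta_i>0$ such that all histories $y,y'$ ending with move $i$ satisfy
$$|q^i(y)-q^i(y')|_\infty\le\eta_i\quad\Longrightarrow\quad|V_i(y)-V_i(y')|\le\beta.\tag{9}$$
The number of components of $q^i$, its size and $1/\eta_i$ will be bounded by constants. For $i=M$, take $q^M=q$ and $\eta_M=(\beta/L)^2$.

Suppose (9) holds for $i$. We append the component $|v_i|^2$ to $q^i$, which preserves (9). Let $\ell$ be a constant Lipschitz bound for $q^i$ as a function of $v_i$ on $|v_i|\le b+1$, uniform over the preceding histories. Set
$$\eta_{i-1}=\min\{1,\ \eta_i/(2+\ell)\}.$$
Let $\mathcal M_i$ be the menu that Lemma 2 gives for $q^i$ with accuracy $\eta_{i-1}$, and define
$$q^{i-1}(y)=\big(q^i(y,\phi(y))\big)_{\phi\in\mathcal M_i}.$$
Because the maps $\phi$ are affine, $q^{i-1}$ is again quadratic, with bounded size and a bounded number of components.

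Let $|q^{i-1}(y)-q^{i-1}(y')|_\infty\le\eta_{i-1}$, and let $w$ be any move after $y$. By Lemma 2, some $\phi\in\mathcal M_i$ satisfies
$$|q^i(y',\phi(y'))-q^i(y,w)|_\infty\le2\eta_{i-1}.$$
The appended component gives $|\phi(y')|^2\le b_i^2+2\eta_{i-1}\le(b_i+\eta_{i-1})^2$. Thus $w'=\operatorname{sat}_i\phi(y')$ is within $\eta_{i-1}$ of $\phi(y')$, and $|q^i(y',w')-q^i(y,w)|_\infty\le\eta_i$. By (9),
$$|V_i(y',w')-V_i(y,w)|\le\beta.\tag{10}$$
So every move after $y$ is matched within $\beta$ by a move after $y'$, and conversely by symmetry. This proves (9) for $i-1$, whichever player moves.

Finally, (10) with $y'=y$ shows that restricting move $i$ to its menu changes the optimum of $V_i$ by at most $\beta$. Backward induction gives $|\hat V_i-V_i|\le(M-i)\beta$. ∎

We apply Theorem 1 to control over a horizon $N$, now allowing additive online noise as well. For fixed $\sigma$, a trajectory of length $N$ is *$\bar\omega$-admissible* if one $\Theta\in\mathcal E$ satisfies
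$$|x_{t+1}-\Theta z_t|\le\sigma|z_t|+\bar\omega\qquad(t<N).$$

A *performance index* $\Psi\ge0$ is an $L$-Lipschitz function of the numbers $|x_t|^2$, $|u_t|^2$, $\|x_t\|_{S_x}^2$ and $\|u_t\|_{S_u}^2$ along the trajectory. We require that it vanishes at zero and can be evaluated in at most $L$ operations. Let $\Psi_{\bar\omega}^*(x_0)$ be the infimum, over controllers with $|u_t|\le b$, of the worst value of $\Psi$ on $\bar\omega$-admissible trajectories.

**Theorem 2.** Let $b\ge1$ bound $|x_0|$, $\sigma$, $\bar\omega$, $\|S_x\|$, $\|S_u\|$ and $\|\Theta\|$ for all $\Theta\in\mathcal E$. For every $\alpha\in(0,1]$ there are a constant $K=K(N,b,L,\alpha)$ and a controller with the following properties.

1. It needs $Kd^3$ offline operations, which do not involve $\Psi$ or $x_0$, and $Kd^2$ operations per step.
2. At time zero it computes a number $\hat\Psi$ such that every $\bar\omega$-admissible closed-loop trajectory satisfies
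$$\Psi\le\hat\Psi\le\Psi_{\bar\omega+\alpha}^*(x_0)+\alpha.\tag{11}$$

*Proof.* We let the maximizer choose the states freely and explain them only at the end, a device from minimax adaptive control [3], [11].

Let $b_x\ge b$ be a constant bound on the states of all $(\bar\omega+1)$-admissible trajectories with inputs bounded by $b$. Starting from $v_0=x_0$, the minimizer chooses $|u_t|\le b$ and the maximizer answers with $|x_{t+1}|\le b_x$, for $t=0,\dots,N-1$. The maximizer then chooses $W=[w_0\ \cdots\ w_{N-1}]$ with Frobenius norm at most $\sqrt N(b+b_x)$. With $Z=[z_0\ \cdots\ z_{N-1}]$, define
$$\chi=\max_{t<N}\big(|x_{t+1}-\hat\Theta z_t-Dw_t|-\sigma|z_t|-\bar\omega\big)_++b\rho,$$
$$\rho=\Big(\lambda_{\max}(W^\top W-Z^\top E^\top EZ)\Big)_+^{1/2}.\tag{12}$$

Every $\bar\omega$-admissible trajectory can be completed to a play with $\chi=0$ by taking $W=\Delta EZ$. Conversely, every play satisfies $W^\top W\preceq Z^\top E^\top EZ+\rho^2I$. The map $(EZa,\rho a)\mapsto Wa$ is therefore well defined and extends to a contraction. Hence $W=\Delta EZ+\rho\Delta'$ with $\|\Delta\|,\|\Delta'\|\le1$. Since $\|D\|\le b$, the trajectory is $(\bar\omega+\chi)$-admissible for the system $\hat\Theta+D\Delta E$.

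Let $\bar\Psi$ be a constant upper bound for $\Psi$ on all plays, and use the payoff
$$\Psi-(\bar\Psi/\alpha)\chi.$$
Plays with $\chi>\alpha$ have nonpositive payoff, and all other plays are $(\bar\omega+\alpha)$-admissible. Every controller with $|u_t|\le b$ is a strategy of the minimizer, so
$$V_0\le\Psi_{\bar\omega+\alpha}^*(x_0).\tag{13}$$

The payoff depends on $O(N^2)$ quadratic forms of bounded size. These are the arguments of $\Psi$, the squared residuals in $\chi$, and the entries of the matrix in (12). It satisfies (8) with a constant, so Theorem 1 applies with accuracy $\alpha'=\alpha/(2N+3)$.

At each step, the controller evaluates the finite game from the measured history and applies an optimal first move. The game tree has a bounded number of nodes, and each costs a constant times $d^2$ operations.

The controller's moves leave $\hat V$ unchanged. Each of the $N+1$ moves of the maximizer raises $\hat V$ by at most $2\alpha'$, even if it is not in a menu, because it cannot raise $V$. Completing the closed-loop trajectory with $\chi=0$ gives
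$$\Psi\le\hat V_0+2(N+1)\alpha'=:\hat\Psi\le V_0+\alpha.$$
Together with (13), this proves (11). ∎

*Remark 1.* The controller searches a scenario tree, as in [4]. Its branches are affine functions of the history rather than fixed disturbance vectors. This is why their number need not grow with $n$ or $m$.

### C. Receding-horizon algorithm

To pass to the infinite horizon, we show that safety with a margin already implies a cost bound. Set
$$\sigma'=\sigma+\delta/2,\qquad\Gamma=10\kappa^5/\delta.$$

**Lemma 3.** Under Assumption 2, every $x\in\mathcal X_{\sigma+\delta}$ has a $\sigma'$-safe controller with worst-case cost at most $\Gamma|x|^2$.

*Proof.* The case $x=0$ is trivial. The constraints imply $|z_t|^2\le2\kappa^2$. Hence some $(\sigma+\delta)$-safe controller $\pi$ at $x$ satisfies $|z_t|^2\le2\kappa^4|x|^2$. This is immediate for $|x|\ge1/\kappa$. For smaller $x$, scale a safe controller at $x/(\kappa|x|)$ by $\kappa|x|$.

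Let $\lambda^{-1}=1+\delta/(4\kappa)$, and apply
$$u_t=\lambda^t\pi_t(x_0,\lambda^{-1}x_1,\dots,\lambda^{-t}x_t).$$
Along a $\sigma'$-trajectory, the variables $\tilde z_t=\lambda^{-t}z_t$ satisfy
$$|\tilde x_{t+1}-\Theta\tilde z_t|\le\big(\sigma'+(\lambda^{-1}-1)(\kappa+\sigma')\big)|\tilde z_t|\le(\sigma+\delta)|\tilde z_t|.$$
They therefore form a $(\sigma+\delta)$-trajectory of $\pi$. Thus $z_t=\lambda^t\tilde z_t$ satisfies (2), and its cost is at most $2\kappa^4|x|^2/(1-\lambda)\le\Gamma|x|^2$. ∎

The algorithm works in phases, each of which shrinks the state by a fixed factor. Its parameters are
$$r^2=\frac{\delta}{32\Gamma},\qquad N=\Big\lceil\frac{2\Gamma}{r^2}\Big\rceil,\qquad b=2\Gamma,\qquad\alpha=\frac{\delta r}{2}.\tag{14}$$
In a phase that starts at $x\ne0$, we reset the time to zero and divide all signals by $s=|x|$. In these variables, define
$$\Psi_t=\sum_{j<t}|z_j|^2+\frac{2\Gamma}{r^2}\Big[\Big(s^2\max_{j<t}c(z_j)-\frac1{(1+\delta)^2}\Big)_++\big(|x_t|^2-r^2\big)_+\Big].\tag{15}$$
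We use Theorem 2 with $\bar\omega=0$ and $\Psi=\min_{1\le t\le N}\Psi_t$. For $s\le\kappa$, this is a performance index with $L$ depending only on $\kappa$ and $\delta$. One set of menus therefore serves all phases.

**Algorithm 1.** Min-max MPC over finite menus.

1. Offline, compute (1) and the menus of Theorem 2.
2. Start a phase at the measured state $x$. If $x=0$, apply zero inputs from now on. Otherwise, set $s=|x|$, clear the history and compute $\hat\Psi$.
3. Solve the finite game from the current scaled history. Apply $s$ times its first input and record the next state.
4. If $\Psi_t\le\hat\Psi$ at the current phase time $t$, go to step 2. Otherwise, go to step 3.

### D. Closed-loop guarantees

We can now prove the main result.

**Theorem 3.** Let Assumptions 1 and 2 hold, and let $x_0\neq0$ satisfy $(1+\delta)x_0\in\mathcal X_{\sigma+\delta}$. Then, along every closed-loop $\sigma$-trajectory of Algorithm 1:

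1. each phase ends within $N$ steps, and the constraints (2) hold at all times;
2. the state converges exponentially, with $|x_t|^2\le2\Gamma\,2^{-\lfloor t/N\rfloor}|x_0|^2$;
3. the number $\gamma=|x_0|^2(\hat\Psi+\delta/4)$, computed at time zero, satisfies
$$\sum_{t=0}^\infty|z_t|^2\le\gamma\le J_{\sigma+\delta}\big((1+\delta)x_0\big).\tag{16}$$

The algorithm needs $O(Td^2)+Kd^3$ offline operations and $Kd^2$ operations per step, where $K$ depends only on $\kappa$ and $\delta$.

*Proof.* The operation counts follow from Theorem 2. Part I bounds the value of one phase, Part II proves recursive feasibility and constraint satisfaction, and Part III proves stability and (16).

**Part I:** Consider a phase that starts at $x\neq0$ with $(1+\delta)x\in\mathcal X_{\sigma+\delta}$. Then $s\le\kappa$. By Lemma 3,
$$\bar J:=\frac{J_{\sigma'}((1+\delta)x)}{(1+\delta)^2s^2}\in[1,\Gamma].$$
Fix $J'\in(\bar J,2\Gamma)$. Take a nearly optimal $\sigma'$-safe controller at $(1+\delta)x$ and scale it by $1/((1+\delta)s)$. On all its $\sigma'$-trajectories, the cost is then at most $J'$ and $s^2c(z_j)\le(1+\delta)^{-2}$. Saturating its inputs at $b$ does not change these trajectories, since $J'\le b^2$.

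Consider an $\alpha$-admissible trajectory of this controller. Let $t$ be the first index with $|x_t|\le r$, or $t=N$ if there is none. Since the scaled initial state has norm one, $t\ge1$. For $j<t$, we have $\alpha\le(\delta/2)|z_j|$. Hence the part up to $x_t$ is the beginning of a $\sigma'$-trajectory.

If $|x_t|>r$, its cost exceeds $Nr^2\ge2\Gamma$, which is impossible. So both penalties in (15) vanish, and $\Psi_t\le J'$. Letting $J'\downarrow\bar J$ gives $\Psi_\alpha^*(x/s)\le\bar J$. By (11),
$$\hat\Psi\le\bar J+\alpha\le2\Gamma.\tag{17}$$

**Part II:** By (11), the test $\Psi_t\le\hat\Psi$ succeeds at some $t\le N$. By (17), the square bracket in (15) is then at most $r^2$. In the scaled variables, this gives
$$s^2c(z_j)\le(1+\delta)^{-2}+r^2<1\quad(j<t),\qquad|x_t|^2\le2r^2.\tag{18}$$
The strict inequality holds because $1-(1+\delta)^{-2}\ge\delta/2>r^2$. Thus the unscaled signals satisfy (2) throughout the phase.

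The next phase starts at a state $x'$ with $|x'|^2\le2r^2s^2$. Since $s\le\kappa$ and $8r^2\kappa^4\le1$, we get $(1+\delta)|x'|\le1/\kappa$. By Assumption 2, either $x'=0$ or Part I applies again. Claim 1 follows by induction.

**Part III:** Number the phases from zero. By (17) and (18), phase $i$ costs at most $2\Gamma(2r^2)^i|x_0|^2$. We have $2r^2\le1/2$, and time $t$ belongs to a phase with $i\ge\lfloor t/N\rfloor$. This proves claim 2.

Phase zero costs at most $|x_0|^2\hat\Psi$. The later phases together cost at most $8\Gamma r^2|x_0|^2=\delta|x_0|^2/4$. Hence the total cost is at most $\gamma$. Finally, (17) and $\bar J\ge1$ give
$$\gamma\le|x_0|^2(\bar J+\delta)\le(1+\delta)^2|x_0|^2\bar J=J_{\sigma'}((1+\delta)x_0)\le J_{\sigma+\delta}((1+\delta)x_0).\qquad∎$$

The benchmark in (16) faces a slightly larger disturbance than Algorithm 1. This matters at $\sigma=0$, where a controller can learn from arbitrarily small probing signals. The next result shows that, for each fixed problem, the additional disturbance leaves no gap in the limit.

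**Proposition 1.** Let Assumption 2 hold with accuracy $\delta_0$, and let $J_\sigma((1+\delta_0)x)<\infty$. Then
$$J_{\sigma+\delta}((1+\delta)x)\le J_\sigma((1+\delta_0)x)$$
for all sufficiently small $\delta>0$. The threshold may depend on the problem and on $x$.

*Proof.* We may assume $s=|x|>0$. Put $\bar J=J_\sigma((1+\delta_0)x)/((1+\delta_0)s)^2$. Define (14) and (15) with $\delta_0$ in place of $\delta$, after enlarging $\Gamma$ so that $\Gamma\ge\bar J$. Part I of the preceding proof, with level $\sigma$ and no additive noise, gives $\Psi_0^*(x/s)\le\bar J$.

We claim that $\Psi_{\bar\omega}^*\downarrow\Psi_0^*$ as $\bar\omega\downarrow0$. On the compact set of input and state sequences used in Theorem 2, replace $\Psi$ by $-\infty$ outside the $\bar\omega$-admissible trajectories. Since $\mathcal E$ is compact, these functions are upper semicontinuous and decrease to the one for $\bar\omega=0$. By backward induction, $\Psi_{\bar\omega}^*$ is obtained from them by alternating infima and maxima over compact sets. Both operations preserve upper semicontinuity and commute with decreasing limits of such functions. The claim follows.

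Thus some controller achieves $\Psi\le\bar J+\delta_0/2$ for some $\bar\omega>0$. Its trajectories over $N$ steps are uniformly bounded, so it achieves the same bound on $(\sigma+\delta)$-trajectories when $\delta\le\delta_0/2$ is small.

Scale this controller by $(1+\delta)s$ and run it until $\Psi_t\le\bar J+\delta_0/2$. The estimates (18) hold with $\delta_0$. Their strict inequality gives (2) for small $\delta$, and the final state has norm at most $1/\kappa$. From there, use the controller of Lemma 3. The total cost is at most
$$(1+\delta)^2s^2(\bar J+\delta_0/2+2\Gamma r^2)\le(1+\delta)^2(1+\delta_0)s^2\bar J.$$
For small $\delta$, this is at most $(1+\delta_0)^2s^2\bar J$. ∎

*Remark 2.* Theorems 2 and 3 also hold if the system may be chosen anew from $\mathcal E$ at every step. One replaces $\lambda_{\max}$ in (12) by the largest diagonal entry and factors $W$ column by column. In that version, $J_0$ lies below every cost bound obtained from a safe feedback and a common nonnegative function that decreases by the stage cost. For ellipsoidal model sets, and up to the margin $\delta$, the scheme thus matches all the more general feedback laws and cost bounds envisaged in [1, Remark 2].

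*Remark 3.* Each step of the induction in Theorem 1 exponentiates the constants a bounded number of times. The resulting $K$ is a tower of exponentials of height $O(N)$, where $N=O(\kappa^{10}/\delta^3)$. Theorem 3 shows that dimension is not the obstacle, but it does not give a practical implementation.

## IV. Example and Hardness

We first show that Assumption 2 covers problems in which no fixed linear gain works. Let $n=m=1$ and $Q=R=S_x=S_u=1$. The recorded states are $(1,0,40)$, the inputs are $(0,40)$, and $\epsilon=2$. Equal multipliers give
$$\mathcal E=\{(A,B):\ A^2+1600(B-1)^2\le4\}.$$
Even the smaller set $\mathcal C$ contains $(\pm\sqrt2,1)$. No gain stabilizes both systems, so the SDP of [1] is infeasible for all multipliers.

Now apply $u_0=0$, set $\hat A=x_1/x_0$, and apply $u_t=-\hat Ax_t$ for $t\ge1$. On $0.05$-trajectories, we have $|\hat A-A|\le0.05$ and $|\hat A|\le2.05$. This gives $|x_{t+1}|\le0.3|x_t|$ for $t\ge1$, and all states and inputs are bounded by $5|x_0|$. Assumption 2 therefore holds with $\sigma=0$, $\delta=0.05$ and $\kappa=5$, and Theorem 3 applies.

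Next, we show that the ellipsoidal model set is essential.

**Theorem 4.** Replace $\mathcal E$ by $\mathcal C$ in (3), (4) and Assumption 2. There is an absolute constant $\delta>0$ for which it is NP-hard to compute, from rational data and a rational state $x$, a number in
$$\big[J_0(x),\ J_\delta((1+\delta)x)\big].\tag{19}$$
This holds even if Assumptions 1 and 2 are satisfied with $\sigma=0$ and $\kappa=2$.

*Proof.* We use Håstad's theorem that approximating the maximum cut of a graph within any fixed ratio above $16/17$ is NP-hard [24]. Take a graph with $n-1$ vertices, $e$ edges and Laplacian $\Lambda$. Let $\nu\in[1/2,1]$ be the largest fraction of edges in a cut, so that $\max_{|\zeta|_\infty\le1}\zeta^\top\Lambda\zeta=4e\nu$.

Fix a rational $\delta\le1/20$. In polynomial time, compute an invertible rational matrix $G_1$ within distance $\delta/\sqrt n$ of $(\Lambda/(16e))^{1/2}$. Put
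$$G=\operatorname{diag}(1/2,G_1),\qquad\varrho=\max_{|\zeta|_\infty\le1}|G\zeta|.$$
Then $\varrho^2=(1+\nu)/4+O(\delta)$ and $\varrho\le3/4$.

Let $y_1,\dots,y_n$ be the columns of $G^{-\top}$. The data come from $A_s=0$ and $B_s=\delta I$, without noise. Starting at the origin, apply $y_i/\delta$ and then zero, for each $i$. With $\epsilon=1$,
$$\mathcal C=\{(A,B):\ |Ay_i|\le1,\ |(I-B/\delta)y_i|\le1\ \text{ for all }i\}.$$
Every such $A$ equals $\Omega G^\top$, where the columns of $\Omega$ have norm at most one. For a unit vector $p$, we have $|\Omega^\top p|_\infty\le1$, so $\|A\|\le\varrho$. In the same way, $\|B\|\le2\delta$.

Take $Q=R=I$ and $S_x=S_u=I/4$. The zero input shows that Assumption 2 holds with $\kappa=2$. Let $x$ be the first coordinate vector. Since $|Ax|\le1/2$, the zero input also gives
$$J_\delta((1+\delta)x)\le(1+\delta)^2\Big(1+\frac{(1/2+\delta)^2}{1-(\varrho+\delta)^2}\Big)=g+O(\delta),\qquad g:=1+\frac1{4(1-\varrho^2)}.$$

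For the lower bound, let $\zeta\in\{\pm1\}^n$ attain $\varrho$, and set $a=G\zeta$. The system with $A=aa^\top/|a|$ and $B=\delta I$ lies in $\mathcal C$. Its free response has $|x_t|=\varrho^{t-1}/2$ for $t\ge1$, and hence energy $g$. Its $\ell_2$-gain from input to state is at most $\delta/(1-\varrho)\le4\delta$. Every input therefore satisfies $\sqrt g\le\|x\|_{\ell_2}+4\delta\|u\|_{\ell_2}$. By Cauchy–Schwarz,
$$J_0(x)\ge g/(1+16\delta^2).$$

A number in (19) thus determines $g$, and hence $\nu$, up to an error $O(\delta)$ with an absolute constant. For small $\delta$, this approximates the maximum cut within a ratio above $16/17$. ∎

*Remark 4.* The loss from replacing $\mathcal C$ by $\mathcal E$ can be bounded independently of $T$. By [25], there are multipliers with $\sum_i\tau_i=1$ and $z_i^{o\top}\Sigma^{-1}z_i^o\le d$ for all $i$. In the original coordinates, every $\Theta\in\mathcal E$ satisfies $\|(\Theta-\Theta_s)\Sigma^{1/2}\|\le2\sqrt\epsilon$. Hence $\mathcal E$ lies in the per-sample set with noise amplitude $(1+2\sqrt d)\sqrt\epsilon$.

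## V. Conclusion

We studied data-driven min-max MPC over all causal controllers, including those that learn online. For one ellipsoidal model set, ellipsoidal constraints and fixed conditioning, the optimal cost and safe set can be matched up to any fixed robustness margin, in time polynomial in the numbers of states, inputs and samples. The controller searches a game tree whose size is independent of these numbers. For the exact per-sample set, the corresponding cost approximation is NP-hard. Two questions remain open: how far the size of the tree can be reduced, and whether persistent additive noise can be treated over an infinite horizon.
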